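\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{appendix}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sfJ}{\mathsf{J}}
\newcommand{\sign}{\mathsf{sign}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Exact stability exponents for Gaussian priors in optimal $L^2$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Y=X+Z$, where $X$ is a real random variable of fixed variance $\sigma^2>0$ and $Z$ is an independent standard normal. Suppose that $\E[X|Y]$ differs from $\sigma^2Y/(1+\sigma^2)$ by at most $\epsilon$ in mean square. We determine, as $\epsilon\to0$, how far from Gaussian the prior can then be, in three senses.

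First, at any fixed higher signal-to-noise ratio, the worst mean-square deviation of the conditional mean from linearity is $\epsilon^{\theta+o(1)}$. We find $\theta$ for every pair of ratios.

Second, we consider the Hermite coefficients with which Barnes and Dytso measure stability for the conditional median. For the conditional mean they have a threshold at $0$~dB. The worst value of each fixed coefficient of index $n\ge1$ has order $\sqrt\epsilon$ if $\sigma>1$, but decays with an explicit, strictly smaller exponent if $\sigma<1$.

Third, the worst L\'evy distance to the Gaussian is $(\Lambda_\sigma+o(1))/\sqrt{\log(1/\epsilon)}$ with $\Lambda_\sigma$ in closed form. This answers a question of Barnes and Dytso, including the constant.
\end{abstract}

\section{Introduction}

A prior whose optimal estimator in Gaussian noise is exactly linear is Gaussian, so its optimal estimator is linear at every other noise level as well. Approximate linearity is more fragile. Noise hides the fine structure of a prior, and that structure reappears when the noise is reduced. This paper measures how much can be hidden.

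The observation model is
\begin{equation}
Y=X+Z,\qquad Z\sim\mathcal N(0,1),
\end{equation}
with $X$ real and independent of $Z$. Fix $\sigma>0$, put $a=\sigma^2/(1+\sigma^2)$, and let
\begin{equation}
\cP_\epsilon=\left\{P_X:\ \mathrm{Var}(X)=\sigma^2,\quad \E\big[|\E[X|Y]-aY|^2\big]\le\epsilon\right\}.
\end{equation}
Barnes and Dytso \cite{BD} proved that every prior in $\cP_\epsilon$ lies within L\'evy distance $O(1/\sqrt{\log(1/\epsilon)})$ of $\mathcal N(0,\sigma^2)$, and asked whether this order is tight. For the conditional median they proved a \emph{functional} form of stability. Assuming a bounded density and suitable decay of the deviation from linearity, they bounded each Hermite coefficient of index $n\ge1$ linearly in that deviation.

The first rate is logarithmic and the second is linear, but the two results measure distance in different ways. This suggests asking for the functional stability of the conditional mean. The Hermite coefficients of \cite{BD} turn out to be Taylor coefficients of the likelihood ratio of an observation of $X$ at $0$~dB. The underlying problem is therefore to transfer near-linearity from one signal-to-noise ratio (SNR) to a higher one. We find the exact exponent of this transfer, and use it to settle both the Hermite and the L\'evy questions.

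\subsection{Past Work}

Calmon, Polyanskiy and Wu \cite{CPW} obtained the rate $1/\sqrt{\log(1/\epsilon)}$ in the Kolmogorov metric, and \cite{BD} improved the constants. The $L^1$ part of \cite{BD} builds on the uniqueness theorem of \cite{BDLP}. In the other direction, the $m$-point Gauss quadrature inputs of Wu and Verd\'u \cite{WV} have an exponentially small capacity gap and atoms of order $m^{-1/2}$; see also \cite{MWY}. Tightness of the logarithmic \emph{order} can be deduced from these inputs. Our contribution to the L\'evy problem is the exact constant, which needs both a different example and a stronger upper bound.

H\"older estimates for the backward heat equation under a positivity constraint go back to John \cite{John}. In our setting, the characteristic function bounds of \cite{CPW,BD} control the squared $L^2$ distance between output densities at a higher SNR, with exponent equal to the ratio of the two SNRs. Recent sharp comparisons between divergences of Gaussian mixtures \cite{JG,CW} concern a single noise level. We do not know of an earlier determination of the exponents found here.

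Several ingredients are classical. These are the diagonalization of Gaussian kernels by rescaled Hermite functions (see, e.g., \cite{ZWRM}), Christoffel function estimates \cite{LL}, quadrature rules that are exact for polynomials times a Gaussian \cite{KOG}, and Beurling's extremal function \cite{Vaaler}. Our estimate for a rare, wide Gaussian component is of a type familiar from sparse mixture detection \cite{CJJ}.

\subsection{Contributions}

All results concern the scalar model with fixed $\sigma$, as $\epsilon\to0$.
\begin{itemize}
\item Theorem~\ref{thm:snr} gives the exact exponent with which near-linearity of the conditional mean passes to a fixed higher SNR. Two families of priors compete for the worst case. One oscillates, and the other hides a wide tail.
\item Theorem~\ref{thm:hermite} gives the exact exponent over $\cP_\epsilon$ for each fixed Hermite coefficient of index $n\ge1$. A bound linear in the deviation $\sqrt\epsilon$ holds above $0$~dB and fails below it.
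\item Theorem~\ref{thm:levy} gives the exact leading term of the worst L\'evy distance. At $\sigma=1$ the constant is about $0.68$, where \cite{BD} gives about $3.05$.
\end{itemize}

Section~\ref{sec:prelim} develops the tools, Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Technical Preliminaries}
\label{sec:prelim}

Write $\epsilon=\rme^{-2L}$ with $L$ large. Constants $C$ may change from line to line and depend only on fixed parameters. We write $f\preceq g$ if $f\le \rme^{o(L)}g$, uniformly over $\cP_\epsilon$ and over the arguments of $f$ and $g$. The standard normal law is $\gamma$, and its density is $\phi$.

\subsection{Linearity and Fisher Information}

Let $P$ be the law of $U=X/\sigma$. For $0<b<1$, the observation at SNR $b/(1-b)$ and its deviation from linearity are
\begin{equation}
W_b=\sqrt b\,U+\sqrt{1-b}\,Z,\qquad
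\cE_b=\E\big[|\E[X|W_b]-\sigma\sqrt b\,W_b|^2\big].
\end{equation}
Since $W_a=\sqrt{1-a}\,Y$, the constraint defining $\cP_\epsilon$ is $\cE_a\le\epsilon$.

Let $q_b(\cdot|x)$ be the density of $\mathcal N(\sqrt b\,x,1-b)$. For a finite signed measure $\nu$, put $Q_b\nu(w)=\int q_b(w|x)\,\rmd\nu(x)$, so that $Q_b\gamma=\phi$. Set
\begin{equation}
p_b=Q_bP,\quad r_b=\frac{p_b}{\phi},\quad v_b=\sqrt{p_b}-\sqrt\phi,\quad
I_b=\int\frac{(r_b')^2}{r_b}\,\rmd\gamma,\quad D_b=\int r_b\log r_b\,\rmd\gamma .
\end{equation}
Differentiation gives $r_b'/r_b=\frac{\sqrt b}{1-b}(\E[U|W_b=w]-\sqrt b\,w)$, and hence
\begin{equation}\label{eq:fisher}
\cE_b=\frac{\sigma^2(1-b)^2}{b}\,I_b .
\end{equation}
We also use the standard inequalities \cite{BGL}
\begin{equation}\label{eq:debruijn}
2D_b\le I_b\le\frac{2D_{b'}}{\log(b'/b)},\qquad 0<b<b'<1 .
\end{equation}
The first is the Gaussian logarithmic Sobolev inequality. The second follows from de Bruijn's identity $\frac{\rmd}{\rmd b}D_b=I_b/(2b)$ and the monotonicity of $I_b$ in $b$.

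\begin{lem}\label{lem:hellinger}
If $P$ has finite variance, then
\begin{equation}
\sup_w v_b(w)^2+\int(1+w^2)v_b(w)^2\,\rmd w\le 3I_b,\qquad \|p_b-\phi\|_1\le\sqrt{2I_b}.
\end{equation}
\end{lem}
\begin{proof}
Let $m=\int\sqrt{r_b}\,\rmd\gamma\in[0,1]$. The Gaussian Poincar\'e inequality gives $1-m^2\le I_b/4$, so $\|v_b\|_2^2=2(1-m)\le I_b/2$. Integration by parts gives
\[
\frac{I_b}{4}=\int\Big(v_b'+\frac w2v_b\Big)^2\rmd w=\|v_b'\|_2^2+\frac14\|wv_b\|_2^2-\frac12\|v_b\|_2^2 .
\]
Now use $\sup v_b^2\le\|v_b\|_2\|v_b'\|_2$ and $\|p_b-\phi\|_1\le2\|v_b\|_2$.
\end{proof}

\subsection{Hermite Functions}

Let $h_k$ be the orthonormal polynomials of $\gamma$, so that $\sum_k h_k(y)z^k/\sqrt{k!}=\rme^{yz-z^2/2}$. We recall from \cite{Szego,Indritz} that $h_k'=\sqrt k\,h_{k-1}$, that $h_k(0)^2\sim\sqrt{2/(\pi k)}$ for even $k$, and that $|h_k(y)|\le\rme^{y^2/4}$. Mehler's formula states that
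\begin{equation}\label{eq:mehler}
\sum_{k\ge0}\rme^{-2kt}h_k(y)^2\rme^{-y^2/2}=(1-\rme^{-4t})^{-1/2}\,\rme^{-\frac{y^2}{2}\tanh t},\qquad t>0 .
\end{equation}

The Hermite functions of \cite{BD} have their width matched to the prior. We need a different width. Define
\begin{equation}\label{eq:eta}
c=\frac1{\sqrt{1-a^2}},\qquad \eta_b=\artanh\frac{1-b}{\sqrt{1-a^2}}\quad(a\le b<1).
\end{equation}
Then $\eta_b$ decreases in $b$, and $\eta_a=\frac12\arcosh(1/a)$. Put
\begin{equation}
\psi_k(x)=(c/\pi)^{1/4}h_k(\sqrt{2c}\,x)\,\rme^{-cx^2/2},\qquad E_t(x)=\rme^{\frac{cx^2}{2}\tanh t}.
\end{equation}
The $\psi_k$ form an orthonormal basis of $L^2(\bbR)$ and satisfy
\begin{equation}\label{eq:psi}
|\psi_k|\le C,\qquad |\psi_k|\le C(k+1)^{1/4}\,\frac{\rme^{kt}}{E_t}\quad(t\ge0),\qquad \|\psi_k\|_1\le C(k+1).
\end{equation}
The second bound follows from \eqref{eq:mehler} at $t+1/(k+1)$, and the third follows from the second with $t=1/(k+1)$. Integrating the generating function against $E_t$ shows that $\sum_k\langle E_t,\psi_k\rangle z^k/\sqrt{k!}$ is a constant multiple of $\exp(\rme^{2t}z^2/2)$. Therefore
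\begin{equation}\label{eq:Et}
|\langle E_t,\psi_k\rangle|\le C_t\,\rme^{kt},\qquad\text{where }\langle f,g\rangle=\int fg\,\rmd x .
\end{equation}

\subsection{The Operator $Q_b$ and Its Adjoint}

For a finite signed measure $\nu$ and a function $f$, write
\begin{equation}
m_k(\nu)=\int\frac{\psi_k}{\phi}\,\rmd\nu,\qquad \|f\|_\phi^2=\int\frac{f^2}{\phi}\,\rmd w .
\end{equation}
The function $\psi_k/\phi$ is bounded because $c>1$.

\begin{prop}\label{prop:operator}
Let $a\le b<1$. There are positive constants $A_b,\lambda_b,\mu_b$ such that
\begin{equation}\label{eq:image}
Q_b(\psi_k\gamma)(w)=A_b\,\rme^{-k\eta_b}h_k(\lambda_bw)\,\rme^{-\mu_bw^2},
\qquad |Q_b(\psi_k\gamma)|\le C\rme^{-k\eta_b}\sqrt\phi .
\end{equation}
Let $e_k$ be the orthonormal basis of $L^2(\bbR)$ obtained by normalizing $h_k(\lambda_aw)\rme^{-\lambda_a^2w^2/4}$. There is $A>0$ such that, whenever $\|Q_a\nu\|_\phi<\infty$,
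\begin{equation}\label{eq:parseval}
\Big\langle \frac{Q_a\nu}{\sqrt\phi},e_k\Big\rangle=A\rme^{-k\eta_a}m_k(\nu),\qquad
\|Q_a\nu\|_\phi^2=A^2\sum_{k\ge0}\rme^{-2k\eta_a}m_k(\nu)^2 .
\end{equation}
\end{prop}
\begin{proof}
Let $\tau=c(1-b)=\tanh\eta_b$. Since $q_b(w|x)\phi(x)=\phi(w)q_b(x|w)$, a Gaussian integral gives
\[
\sum_kQ_b(\psi_k\gamma)(w)\frac{z^k}{\sqrt{k!}}
=\frac{(c/\pi)^{1/4}\phi(w)}{\sqrt{1+\tau}}
\exp\left(-\frac{1-\tau}{1+\tau}\frac{z^2}2+\frac{\sqrt{2cb}\,wz}{1+\tau}-\frac{cbw^2}{2(1+\tau)}\right).
\]
This is the formula in \eqref{eq:image} with $\lambda_b^2=2cb/(1-\tau^2)$ and $\mu_b=\frac12+\frac{cb}{2(1+\tau)}$. The bound in \eqref{eq:image} follows from $|h_k(y)|\le\rme^{y^2/4}$ and
\[
\mu_b-\frac{\lambda_b^2}{4}-\frac14=\frac{c^2(b^2-a^2)}{4(1-\tau^2)}\ge0 .
\]
By \eqref{eq:psi} and \eqref{eq:image}, the expansion
\begin{equation}\label{eq:expansion}
q_b(w|x)\phi(x)=\sum_kQ_b(\psi_k\gamma)(w)\,\psi_k(x)
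\end{equation}
converges uniformly.

At $b=a$ we have $\mu_a=(\lambda_a^2+1)/4$, so $Q_a(\psi_k\gamma)=A\rme^{-k\eta_a}e_k\sqrt\phi$. Hence \eqref{eq:expansion} yields the adjoint relation
\[
\int q_a(w|x)\frac{e_k(w)}{\sqrt{\phi(w)}}\,\rmd w=A\rme^{-k\eta_a}\frac{\psi_k(x)}{\phi(x)} .
\]
The function $e_k/\sqrt\phi$ is bounded, since $\lambda_a^2=c(1+a)>1$. Integrating against $\nu$ and applying Parseval's identity proves \eqref{eq:parseval}.
\end{proof}

\subsection{Growth Estimates for Nearly Linear Priors}

A prior in $\cP_\epsilon$ may have $\|p_a-\phi\|_\phi=\infty$, so we must truncate before using \eqref{eq:parseval}. Set
\begin{equation}
w_1=2\sqrt L,\qquad x_1=(1+a)\sqrt{L/a},
\end{equation}
and let $N$ be the least even integer with $N\ge L/\eta_a$. Let $P_-$, $P_0$, $P_+$ be the restrictions of $P$ to $(-\infty,-x_1)$, $[-x_1,x_1]$, $(x_1,\infty)$.

\begin{prop}\label{prop:truncate}
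For every prior in $\cP_\epsilon$,
\begin{gather}
p_a(\pm w_1)\le C\epsilon,\qquad \bbP[|U|>x]\le \frac{C\epsilon}{q_a(w_1|x)}\quad\text{for }0\le x\le \frac{w_1}{\sqrt a},\label{eq:tail}\\
|m_k(P_0-\gamma)|\le C\rme^{(k-N)\eta_a}\quad\text{for all }k\ge0 .\label{eq:coeff}
\end{gather}
\end{prop}
\begin{proof}
We have $\phi(w_1)=\epsilon/\sqrt{2\pi}$. By \eqref{eq:fisher} and Lemma~\ref{lem:hellinger}, $p_a\le C\phi$ on $[-w_1,w_1]$, and
\begin{equation}\label{eq:middle}
\int_{-w_1}^{w_1}\frac{(p_a-\phi)^2}{\phi}\le C\epsilon,\qquad
\bbP[|W_a|>w_1]\le2\int_{|w|>w_1}(\phi+v_a^2)\le C\epsilon .
\end{equation}
By symmetry of $Z$, $\bbP[|U|>w_1/\sqrt a]\le2\bbP[|W_a|>w_1]$. Also $q_a(w_1|\cdot)$ increases up to $w_1/\sqrt a$, so
\[
\bbP[x<U\le w_1/\sqrt a]\;q_a(w_1|x)\le p_a(w_1).
\]
Together with the reflected bound, this proves \eqref{eq:tail}.

Let $\rho(w)=\epsilon\,q_a(w|x_1)/q_a(w_1|x_1)$. Our choice of $x_1$ makes $\rho^2/\phi$ a Gaussian function of fixed width centered at $w_1$. Thus $\|\rho\|_\phi^2\le C\epsilon^2/\phi(w_1)\le C\epsilon$. The ratio $q_a(w|x)/q_a(w_1|x)$ increases in $x$ when $w>w_1$ and decreases in $x$ when $w<w_1$. Since $p_a(w_1)\le C\epsilon$, it follows that
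\[
Q_aP_0(w)\le C\rho(w)\quad(w\ge w_1),\qquad Q_aP_+(w)\le C\rho(w)\quad(w\le w_1),
\]
and similarly after reflection.

On $[-w_1,w_1]$, write $Q_aP_0-\phi=(p_a-\phi)-Q_aP_+-Q_aP_-$ and use \eqref{eq:middle}. Outside this interval, use $|Q_aP_0-\phi|\le C\rho(|w|)+\phi$. We obtain $\|Q_a(P_0-\gamma)\|_\phi^2\le C\epsilon$, and \eqref{eq:parseval} gives \eqref{eq:coeff}.
\end{proof}

The bound \eqref{eq:coeff} makes only the first $N$ coefficients small. Non-negativity of the prior supplies the control needed for the others.

\begin{prop}\label{prop:envelope}
Let $V(x)=\min_{0\le t\le\eta_a}\rme^{Nt}/E_t(x)$. For every prior in $\cP_\epsilon$,
\begin{equation}
\int\frac V\phi\,\rmd P_0\preceq1 .
\end{equation}
\end{prop}
\begin{proof}
Define
\begin{equation}\label{eq:Kn}
K_n(x)=\rme^{-cx^2/2}\sum_{j\le n/2}h_j(\sqrt c\,x)^2\quad(n\text{ even}),\qquad
\Psi_n(x)=\min_{t\ge0}\frac{\rme^{nt}}{E_t(x)}\quad(n>0).
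\end{equation}
The minimizer $t_n(x)$ is $0$ if $cx^2\le2n$, and otherwise solves $\cosh^2t=cx^2/(2n)$.

The function $K_n$ is non-negative and lies in the span of $\psi_0,\dots,\psi_n$. Its coefficients are at most $C\int K_n\le Cn$ in absolute value. For even $n\ge N$, \eqref{eq:coeff} therefore gives
\begin{equation}\label{eq:Kint}
\int\frac{K_n}{\phi}\,\rmd P_0=\int K_n\,\rmd x+\sum_{k\le n}\langle K_n,\psi_k\rangle m_k(P_0-\gamma)\le Cn\,\rme^{(n-N)\eta_a}.
\end{equation}

Let $|x|\le x_1$. If $t_N(x)\le\eta_a$, then $V(x)=\Psi_N(x)$. Otherwise $n_*=cx^2/(2\cosh^2\eta_a)$ lies between $N$ and $CN$. For the least even $n\ge n_*$ we have $\Psi_n(x)\ge\Psi_{n_*}(x)=\rme^{n_*\eta_a}/E_{\eta_a}(x)$, so $V(x)\le C\rme^{(N-n)\eta_a}\Psi_n(x)$.

Lemma~\ref{lem:christoffel} in Appendix~\ref{sec:aux} shows that $\Psi_n\preceq K_n$ in this range. Hence, on $[-x_1,x_1]$,
\[
V\preceq\sum_{N\le n\le CN,\ n\text{ even}}\rme^{(N-n)\eta_a}K_n .
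\]
The claim now follows from \eqref{eq:Kint}.
\end{proof}

\subsection{Constructing Nearly Linear Priors}

The next lemma turns a perturbation with small weighted coefficients into an admissible prior.

\begin{lem}\label{lem:construct}
Fix $s\in(0,1)$. Let $\nu$ be a signed measure with $\gamma+\nu\ge0$, $\int(1+x^2)\,\rmd|\nu|<\infty$ and $\|Q_a\nu\|_\phi<\infty$. Suppose that
\[
\delta^2:=\sum_k(k+1)\rme^{-2k\eta_a}m_k(\nu)^2
\]
is small enough in terms of $a$ and $s$. Then there is a function $\chi$ with $\|\chi\|_\infty\le C\delta\le(1-s)/2$ such that
\begin{equation}\label{eq:construct}
P=s(\gamma+\nu)+(1-s+\chi)\gamma
\end{equation}
is a probability measure with mean $0$, variance $1$ and $I_a\le C\delta^2$.
\end{lem}
\begin{proof}
For $j=0,1,2$, Cauchy--Schwarz and \eqref{eq:parseval} give $|\int h_j\,\rmd\nu|=a^{-j/2}|\langle h_j,Q_a\nu\rangle|\le C\delta$. Fix bounded functions $\chi_0,\chi_1,\chi_2$ with $\int\chi_ih_j\,\rmd\gamma=1_{i=j}$ for $i,j\le2$, and take $\chi=-s\sum_{j\le2}\chi_j\int h_j\,\rmd\nu$. Then $P$ has the required mass, mean and variance, and $r_a\ge(1-s)/2$.

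Put $f=(p_a-\phi)/\sqrt\phi$. The $e_k$ are eigenfunctions of $-\partial_w^2+\lambda_a^4w^2/4$ with eigenvalues $\lambda_a^2(k+\frac12)$, so
\[
I_a\le C\int\Big(f'+\frac w2f\Big)^2\rmd w\le C\sum_k(k+1)\langle f,e_k\rangle^2 .
\]
This is at most $C\delta^2$ by \eqref{eq:parseval}, because $|m_k(\chi\gamma)|\le C\delta(k+1)$ by \eqref{eq:psi}.
\end{proof}

We apply the lemma to families indexed by an integer $M$ and satisfying $\delta\le\rme^{-M\eta_a+o(M)}$. For such a family we can choose
\begin{equation}\label{eq:M}
M=(1+o(1))\,L/\eta_a,
\end{equation}
in any prescribed residue class modulo $4$, so that the law of $\sigma U$ belongs to $\cP_\epsilon$.

\section{Main Results}
\label{sec:main}

We begin with the transfer between SNRs, since the other two upper bounds rest on it.

\subsection{Stability Across Signal-to-Noise Ratios}

\begin{thm}\label{thm:snr}
Fix $b\in(a,1)$. With $\eta_u$ as in \eqref{eq:eta}, let
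\begin{equation}\label{eq:theta}
\theta(a,b)=\frac1{\eta_a}\min\left\{\eta_b,\ \min_{a\le u\le b}\frac{\eta_u}{2}\left(1+\frac{u-a^2}{b(1-u)}\right)\right\}.
\end{equation}
Then, as $\epsilon\to0$,
\begin{equation}
\sup_{P_X\in\cP_\epsilon}\cE_b=\epsilon^{\theta(a,b)+o(1)} .
\end{equation}
If $a+2b\ge1$, then $\theta(a,b)=\eta_b/\eta_a$.
\end{thm}

For example, halving the noise variance at $\sigma=1$ corresponds to $(a,b)=(\frac12,\frac23)$. Here $\theta\approx0.616$, while the ratio of the SNRs is $\frac12$. The second term of \eqref{eq:theta} cannot be dropped. If $a,b\to0$ with $b/a>1$ fixed, then $\eta_u/\eta_a\to1$ uniformly on $[a,b]$, whereas $\theta\to\frac12(1+a/b)<1$.

\begin{proof}
For the last assertion, convexity of $\artanh$ on $[0,1)$ gives $\eta_b/\eta_u\le(1-b)/(1-u)$. It therefore suffices that $b(1-u)+u-a^2-2b(1-b)\ge0$. This expression increases in $u$ and equals $(b-a)(a+2b-1)$ at $u=a$.

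Write $\theta=\theta(a,b)$. For $t=\eta_u$ with $a\le u\le b$, the measure $E_t\gamma$ is a multiple of a centered Gaussian with variance $(1-a^2)/(u-a^2)$. Thus, uniformly in $t\in[\eta_b,\eta_a]$ and $w\in\bbR$,
\begin{equation}\label{eq:wide}
\sup_x q_b(w|x)\phi(x)E_t(x)\asymp Q_b(E_t\gamma)(w)\asymp\rme^{-\frac{w^2}{2(1+\kappa_t)}},
\qquad \kappa_t=\frac{b(1-u)}{u-a^2}.
\end{equation}
In this notation,
\begin{equation}\label{eq:theta2}
2\eta_a\theta=\min_{\eta_b\le t\le\eta_a}t\min\{2,1+1/\kappa_t\}.
\end{equation}
In particular $\theta\le\eta_b/\eta_a$, and $2\theta\le1+a/b$ because $\kappa_{\eta_a}=b/a$. Steps 1 and 2 prove the lower bound, and Steps 3--5 prove the upper bound.

\medskip\noindent\emph{Step 1: an oscillating prior.}
Apply Lemma~\ref{lem:construct} with $s=\frac12$ and
\begin{equation}\label{eq:osc}
\nu=(\pi/c)^{1/4}\psi_M\gamma .
\end{equation}
Here $|\nu|\le\gamma$ and $\delta^2\le CM\rme^{-2M\eta_a}$. Choose an even $M$ as in \eqref{eq:M}. By \eqref{eq:image},
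\[
|p_b(0)-\phi(0)|\ge C^{-1}M^{-1/4}\rme^{-M\eta_b}-C\delta .
\]
The last term is negligible since $\eta_b<\eta_a$. Lemma~\ref{lem:hellinger} gives $3I_b\ge v_b(0)^2\ge\epsilon^{\eta_b/\eta_a+o(1)}$.

\medskip\noindent\emph{Step 2: a prior with a hidden tail.}
Fix $t\in(\eta_b,\eta_a)$. We add a wide Gaussian component and cancel its low-order coefficients:
\begin{equation}
\nu=\frac{\rme^{-Mt}}{C_0}\Big(E_t-\sum_{k\le M}\langle E_t,\psi_k\rangle\psi_k\Big)\gamma .
\end{equation}
By \eqref{eq:psi} and \eqref{eq:Et}, the sum is bounded in absolute value by $C_0\rme^{Mt}$ for a suitable $C_0$ independent of $M$. Hence $\gamma+\nu\ge C_0^{-1}\rme^{-Mt}E_t\gamma$.

Since $t<\eta_a$, the Gaussian function $Q_a(E_t\gamma)$ has variance less than $2$, so $\|Q_a\nu\|_\phi<\infty$. Moreover, $m_k(\nu)=0$ for $k\le M$ and $|m_k(\nu)|\le C\rme^{(k-M)t}$ for $k>M$. Thus $\delta^2\le CM\rme^{-2M\eta_a}$.

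Apply Lemma~\ref{lem:construct} with $s=\frac12$ and $M$ as in \eqref{eq:M}. By \eqref{eq:wide},
\[
p_b(w)\ge C^{-1}\rme^{-Mt}\rme^{-\frac{w^2}{2(1+\kappa_t)}} .
\]
The right side equals $4\phi(w)$ at a point with $w^2/2=Mt(1+1/\kappa_t)+O(1)$. At that point $v_b(w)^2\ge\phi(w)$, so $I_b\ge C^{-1}\rme^{-Mt(1+1/\kappa_t)}$. Since $t$ was arbitrary, Steps 1 and 2 and \eqref{eq:theta2} give $\sup\cE_b\ge\epsilon^{\theta+o(1)}$.

\medskip\noindent\emph{Step 3: the central part of an arbitrary prior.}
Now take any prior in $\cP_\epsilon$. Define
\[
\sfJ(f)=\int\min\{|f|,f^2/\phi\}\,\rmd w .
\]
Then $\|v_b\|_2^2\le\sfJ(p_b-\phi)$. The functional $\sfJ$ is monotone in $|f|$. It satisfies $\sfJ(\lambda f)\le\lambda^2\sfJ(f)$ for $\lambda\ge1$, and $\sfJ(f_1+\dots+f_m)\le m^2\sum_i\sfJ(f_i)$.

Put $G_t=\rme^{-Nt}Q_b(E_t\gamma)$. For $0\le\beta\le1$ we have $\sfJ(f)\le\int|f|^{1+\beta}\phi^{-\beta}$. Apply this to $G_t$ with $\beta=(1-1/L)\min\{1,1/\kappa_t\}$, and to $\rme^{-N\eta_b}\sqrt\phi$ with $\beta=1-1/L$. The resulting Gaussian integrals are $O(\sqrt L)$, so \eqref{eq:wide} and \eqref{eq:theta2} give
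\begin{equation}\label{eq:Jbounds}
\sfJ(G_t)\preceq\epsilon^\theta\quad(\eta_b\le t\le\eta_a),\qquad
\sfJ\big(\rme^{-N\eta_b}\sqrt\phi\big)\preceq\epsilon^\theta .
\end{equation}

Fix $w$ and let $g_k=Q_b(\psi_k\gamma)(w)$. Split the series \eqref{eq:expansion} into $S=\sum_{k\le N}g_k\psi_k$ and $R=\sum_{k>N}g_k\psi_k$. Let $t(x)$ be the minimizer defining $V(x)$, and let $\mathcal A=\{x:t(x)\le\eta_b-1/N\}$. Then
\begin{align}
Q_bP_0(w)-\phi(w)={}&\sum_{k\le N}g_km_k(P_0-\gamma)-\int R\,\rmd x\notag\\
&+\int_{\mathcal A}\frac R\phi\,\rmd P_0-\int_{\mathcal A^c}\frac S\phi\,\rmd P_0
+\int_{\mathcal A^c}q_b(w|x)\,\rmd P_0(x).\label{eq:five}
\end{align}
By \eqref{eq:psi}, \eqref{eq:image} and \eqref{eq:coeff}, the first two terms are $\preceq\rme^{-N\eta_b}\sqrt{\phi(w)}$ in absolute value.

For the next two, \eqref{eq:psi} with $t=t(x)$ gives
\[
|g_k\psi_k(x)|\le C(k+1)\,\rme^{(k-N)(t(x)-\eta_b)}\,\rme^{-N\eta_b}\sqrt{\phi(w)}\,V(x).
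\]
Summing, we find that $|R|$ on $\mathcal A$ and $|S|$ on $\mathcal A^c$ are both at most $CN^2\rme^{-N\eta_b}\sqrt{\phi(w)}\,V$. By Proposition~\ref{prop:envelope}, the third and fourth terms of \eqref{eq:five} are also $\preceq\rme^{-N\eta_b}\sqrt{\phi(w)}$ in absolute value.

For the last term, let $\mathcal T$ be a uniform grid of $N$ points in $[\eta_b,\eta_a]$. If $x\in\mathcal A^c$ and $|x|\le x_1$, then $t(x)$ is within $C/N$ of $\mathcal T$ and $x^2\le CN$. Hence $1/V(x)\le C\max_{t\in\mathcal T}\rme^{-Nt}E_t(x)$. Proposition~\ref{prop:envelope} and \eqref{eq:wide} yield
\[
\int_{\mathcal A^c}q_b(w|x)\,\rmd P_0(x)\preceq\sup_{x\in\mathcal A^c,\,|x|\le x_1}\frac{q_b(w|x)\phi(x)}{V(x)}\le C\sum_{t\in\mathcal T}G_t(w).
\]
With \eqref{eq:Jbounds}, this proves $\sfJ(Q_bP_0-\phi)\preceq\epsilon^\theta$.

\medskip\noindent\emph{Step 4: the outer parts.}
We show that $\sfJ(Q_bP_+)\preceq\epsilon^\theta$. The argument for $P_-$ is the same. Direct substitution gives
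\begin{equation}\label{eq:edge}
\frac{\epsilon}{q_a(w_1|x_1)}\asymp\rme^{-(3+a)L/2}\asymp\rme^{-N\eta_a}\phi(x_1)E_{\eta_a}(x_1).
\end{equation}
Let $\bar x=w_1/\sqrt b$. If $\bar x\le x_1$, then $a/b\le(1+a)^2/4\le(1+a)/2$, and \eqref{eq:tail} gives
\[
\sfJ(Q_bP_+)\le P_+(\bbR)\le C\rme^{-(3+a)L/2}\le C\rme^{-(1+a/b)L}\le C\epsilon^\theta .
\]

Suppose instead that $\bar x>x_1$. The derivative $\partial_x\log\big(q_b(w|x)/q_a(w_1|x)\big)$ decreases in $x$ and increases in $w$. At $(x,w)=(x_1,w_1)$ it equals $-\sqrt{L/a}\,(\sqrt b-\sqrt a)^2/(1-b)<0$. By \eqref{eq:edge} and \eqref{eq:wide},
\begin{equation}\label{eq:ratio}
\frac{\epsilon\,q_b(w|x)}{q_a(w_1|x)}\le\frac{\epsilon\,q_b(w|x_1)}{q_a(w_1|x_1)}\le CG_{\eta_a}(w)
\qquad(x\ge x_1,\ w\le w_1).
\end{equation}
Since $p_a(w_1)\le C\epsilon$, we get $Q_bP_+\le CG_{\eta_a}$ on $(-\infty,w_1]$.

For $x\le\bar x$ we have $\int_{w_1}^\infty q_b(w|x)\,\rmd w\le Cq_b(w_1|x)$. Also $q_b(w_1|\bar x)$ is a constant, so \eqref{eq:tail} and \eqref{eq:ratio} give $\bbP[U>\bar x]\le CG_{\eta_a}(w_1)$. Therefore
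\[
\int_{w_1}^\infty Q_bP_+\,\rmd w\le CQ_bP_+(w_1)+\bbP[U>\bar x]\le CG_{\eta_a}(w_1)\le C\rme^{-\left(1+\frac{2a}{a+b}\right)L}\le C\epsilon^\theta .
\]
Together with \eqref{eq:Jbounds}, this proves the claim.

\medskip\noindent\emph{Step 5: return to the estimator.}
Steps 3 and 4 give $\|v_b\|_2^2\preceq\epsilon^\theta$. We have $r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2$ for $r\ge0$, and $\log r_b(w)\le C+w^2/2$. With $x_2=w_1/\sqrt a$, it follows that
\[
D_b\le CL\|v_b\|_2^2+C\int_{|w|>2x_2}w^2(p_b+\phi)\,\rmd w .
\]
Since $|W_b|\le2\max\{|U|,|Z|\}$, the integral is at most $4\E[U^2;|U|>x_2]+CL\epsilon$. Symmetry of $Z$ and Lemma~\ref{lem:hellinger} give
\[
a\,\E[U^2;|U|>x_2]\le2\,\E[W_a^2;|W_a|>w_1]\le4\int_{|w|>w_1}w^2(\phi+v_a^2)\,\rmd w\le CL\epsilon .
\]
Thus $D_b\preceq\epsilon^{\theta(a,b)}$ for every fixed $b\in(a,1)$. By \eqref{eq:debruijn}, $I_b\preceq\epsilon^{\theta(a,b')}$ for every fixed $b'\in(b,1)$. The function $\theta$ is continuous, so letting $b'\downarrow b$ and using \eqref{eq:fisher} finishes the proof.
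\end{proof}

For a centered input of unit variance, $D_b$ is the gap between the mutual information and the capacity of the Gaussian channel at SNR $b/(1-b)$. This gap obeys the same law.

\begin{cor}
Fix $0<a<b<1$. Over all centered $U$ of unit variance with $D_a\le\epsilon$, the supremum of $D_b$ is $\epsilon^{\theta(a,b)+o(1)}$ as $\epsilon\to0$.
\end{cor}
\begin{proof}
For $a'<a$, \eqref{eq:debruijn} gives $I_{a'}\le C\epsilon$, so $2D_b\le I_b\le\epsilon^{\theta(a',b)+o(1)}$. Conversely, the priors in Steps 1 and 2 are centered, and they satisfy $2D_a\le I_a$ and $D_b\ge C^{-1}I_{b'}$ for $a<b'<b$. Let $a'\uparrow a$ and $b'\uparrow b$, and use the joint continuity of $\theta$.
\end{proof}

\subsection{Functional Stability}

Up to sign, the Hermite functions of \cite{BD} are
\begin{equation}
H_n(x)=(\pi\sigma^2)^{-1/4}h_n(\sqrt2\,x/\sigma)\,\rme^{-x^2/(2\sigma^2)} .
\end{equation}
If $X$ has density $f$, then $\E[H_n(X)]=\langle f,H_n\rangle$. For $X\sim\mathcal N(0,\sigma^2)$ these coefficients vanish for all $n\ge1$.

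\begin{thm}\label{thm:hermite}
Fix $n\ge1$ and let $\epsilon\to0$. If $\sigma>1$, then $\sup_{\cP_\epsilon}|\E[H_n(X)]|\asymp\sqrt\epsilon$. If $\sigma\le1$, then
\begin{equation}
\sup_{P_X\in\cP_\epsilon}|\E[H_n(X)]|=(\sqrt\epsilon)^{\,\vartheta+o(1)},\qquad
\vartheta=\frac{2}{\arcosh(1/a)}\,\artanh\frac{1}{2\sqrt{1-a^2}} .
\end{equation}
The lower bounds hold even among priors whose density lies between $\frac14$ and $2$ times that of $\mathcal N(0,\sigma^2)$.
\end{thm}

The exponent $\vartheta=\eta_{1/2}/\eta_a$ equals $1$ at $\sigma=1$, is less than $1$ for $\sigma<1$, and tends to $0$ with $\sigma$. So the linear conclusion of \cite[Theorem~2]{BD} holds under the $L^2$ hypothesis of \cite[Theorem~1]{BD} when $\sigma>1$. It fails when $\sigma<1$, and a bounded density does not restore it.

\begin{proof}
The generating function of the $h_k$ gives
\[
\frac{q_{1/2}(w|x)}{\phi(w)}=\sqrt2\,\rme^{-x^2/2}\sum_kh_k(\sqrt2\,x)\frac{w^k}{\sqrt{k!}} .
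\]
Hence $\E[H_n(X)]$ is a fixed nonzero multiple of $r_{1/2}^{(n)}(0)$.

For $b>\frac12$, composing the channels gives
\[
r_{1/2}(w)-1=\int\frac{q_{1/(2b)}(w|y)}{\phi(w)}\,(p_b-\phi)(y)\,\rmd y .
\]
The $n$th derivative of this kernel at $w=0$ is bounded in $y$. By Lemma~\ref{lem:hellinger}, $|\E[H_n(X)]|\le C\sqrt{I_b}$. If $\sigma>1$, take $b=a$. If $\sigma\le1$, apply Theorem~\ref{thm:snr} and let $b\downarrow\frac12$. This proves the upper bounds.

For the lower bound when $\sigma\ge1$, choose a bounded $g$ that is orthogonal in $L^2(\gamma)$ to $1,x,x^2$ but not to $H_n(\sigma x)$. This is possible because $H_n$ is not a polynomial. Let $P=(1+\zeta\sqrt\epsilon\,g)\gamma$ for a small fixed $\zeta>0$. Then $r_a\ge\frac12$ and $|r_a'|\le C\zeta\sqrt\epsilon$, so the prior belongs to $\cP_\epsilon$. Its $n$th coefficient has order $\sqrt\epsilon$.

When $\sigma<1$, use the prior built from \eqref{eq:osc}, now with $M\equiv n\pmod2$. By \eqref{eq:image},
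\[
|r_{1/2}^{(n)}(0)|\ge C^{-1}\rme^{-M\eta_{1/2}}
\left|\frac{\rmd^n}{\rmd w^n}\Big[h_M(\lambda_{1/2}w)\,\rme^{-(\mu_{1/2}-1/2)w^2}\Big]_{w=0}\right|-C\delta .
\]
For $j\le n$, the quantity $|h_M^{(j)}(0)|$ has order $M^{j/2-1/4}$ if $j\equiv n\pmod 2$ and vanishes otherwise. The term $j=n$ therefore dominates in Leibniz's formula. Since $\eta_{1/2}<\eta_a$, the error $C\delta$ is negligible, and \eqref{eq:M} gives the claimed exponent. The density bounds follow from \eqref{eq:construct} and $|\nu|\le\gamma$.
\end{proof}

\subsection{Stability in the L\'evy Metric}

For distribution functions $F$ and $G$, the distance $\mathsf{Levy}(F,G)$ is the infimum of all $h\ge0$ such that $G(x-h)-h\le F(x)\le G(x+h)+h$ for every $x$.

\begin{thm}\label{thm:levy}
As $\epsilon\to0$,
\begin{equation}
\sup_{P_X\in\cP_\epsilon}\mathsf{Levy}\big(P_X,\mathcal N(0,\sigma^2)\big)=\frac{\Lambda_\sigma+o(1)}{\sqrt{\log(1/\epsilon)}},\qquad
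\Lambda_\sigma=\frac{\pi\sigma}{1+\sqrt{2\pi}\,\sigma}\sqrt{\frac{\sqrt{1-a^2}\,\arcosh(1/a)}{2}} .
\end{equation}
\end{thm}

For comparison, the bound in \cite[Theorem~1]{BD} has leading constant $24/(\pi\sqrt{2\pi}\,\sigma)$.

\begin{proof}
Let $T=\sqrt{2cL/\eta_a}$ and $\ell_0=\pi\sigma/(1+\sqrt{2\pi}\,\sigma)$. The claim is that the supremum equals $(\ell_0+o(1))/T$. Write $\Phi_\sigma$ and $\phi_\sigma$ for the distribution function and density of $\mathcal N(0,\sigma^2)$.

\medskip\noindent\emph{Upper bound.}
Fix $b\in(\max\{a,\frac12\},1)$ and put $\Omega=bT$. Since $\eta_b\ge c(1-b)$, Theorem~\ref{thm:snr} and Lemma~\ref{lem:hellinger} give $\|p_b-\phi\|_1\preceq\rme^{-(1-b)T^2/2}$. The characteristic functions therefore satisfy
\[
|\widehat P(\omega)-\widehat\gamma(\omega)|\le\rme^{\frac{(1-b)\omega^2}{2b}}\|p_b-\phi\|_1\preceq\rme^{-(1-b)^2T^2/2},\qquad|\omega|\le\Omega .
\]
The same difference is at most $C|\omega|$, because $U$ has unit variance and $(1-a)|\E X|\le\sqrt\epsilon$. Hence
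\begin{equation}\label{eq:esseen}
\int_{-\Omega}^{\Omega}\frac{|\widehat P(\omega)-\widehat\gamma(\omega)|}{|\omega|}\,\rmd\omega=o(1/T).
\end{equation}

Beurling's function \cite{Vaaler} is a smooth function $B\ge\sign$ with $\int(B-\sign)=1$, whose derivative is integrable and has Fourier transform supported on the angular frequencies $[-2\pi,2\pi]$. The functions $B_\pm(x)=\frac12\big(1\pm B(\pm\Omega x/2\pi)\big)$ satisfy
\[
B_-\le1_{[0,\infty)}\le B_+,\qquad \int|B_\pm-1_{[0,\infty)}|\,\rmd x=\frac\pi\Omega .
\]
By uniform continuity of $\phi$, we have $(B_\pm*\gamma)(x)=\Phi_1(x)\pm(\pi\phi(x)+o(1))/\Omega$ uniformly in $x$. Also $B_\pm*(P-\gamma)=B_\pm'*(F_U-\Phi_1)$, which is $o(1/T)$ by Fourier inversion and \eqref{eq:esseen}. Since $b$ can be arbitrarily close to $1$, rescaling gives
\[
|F_X(x)-\Phi_\sigma(x)|\le\frac{\pi\sigma\phi_\sigma(x)+o(1)}{T}\qquad\text{uniformly in }x .
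\]
Finally, $\Phi_\sigma(x\pm h)\pm h=\Phi_\sigma(x)\pm h(1+\phi_\sigma(x))+O(h^2)$, and $\max_x\pi\sigma\phi_\sigma(x)/(1+\phi_\sigma(x))=\ell_0$. So for each fixed $\ell>\ell_0$, the value $h=\ell/T$ is admissible once $\epsilon$ is small.

\medskip\noindent\emph{Lower bound.}
Let $M=2m$ with $m$ odd. Let $y_j$ and $\omega_j$ be the nodes and weights of the $m$-point Gauss rule for $\gamma$. This rule is exact in degrees less than $M$, has a node $y_0=0$, and satisfies \cite{Szego}
\[
y_j^2\le4m,\qquad \frac1{\omega_j}=\sum_{k\le m}h_k(y_j)^2=m\,h_{m-1}(y_j)^2 .
\]
Define
\begin{equation}
\mu=\sum_j\frac{\omega_j}{\sqrt c\,\phi(y_j)}\,\delta_{y_j/\sqrt c},\qquad \nu=\phi\mu-\gamma .
\end{equation}
The measure $\mu$ agrees with Lebesgue measure on polynomials of degree less than $M$ multiplied by $\rme^{-cx^2/2}$. Thus $m_k(\nu)=0$ for $k<M$.

The mass of $\mu$ at $y_j/\sqrt c$ is $\sqrt{2\pi/c}\,/K_M(y_j/\sqrt c)$, and $\Psi_M(y_j/\sqrt c)=1$. Lemma~\ref{lem:christoffel} gives $\mu(\bbR)\le\rme^{o(M)}$. By \eqref{eq:psi}, $|m_k(\nu)|\le\rme^{o(M)}+C(k+1)$, so $\delta\le\rme^{-M\eta_a+o(M)}$.

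Apply Lemma~\ref{lem:construct} with any fixed $s<1$ and with $M$ as in \eqref{eq:M}. The resulting prior lies in $\cP_\epsilon$ and has an atom at $0$ of mass
\[
\frac{s\,\omega_0}{\sqrt c}\sim s\sqrt{\frac{\pi}{cM}}\sim\frac{s\sqrt{2\pi}}{T}.
\]
A law at L\'evy distance $h$ from $\mathcal N(0,\sigma^2)$ has mass at most $2h(1+\phi_\sigma(0))$ at $0$. Hence $h\ge(s\ell_0+o(1))/T$. Letting $s\uparrow1$ completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For scalar priors of fixed variance with a nearly linear conditional mean, we have found the exact exponents for linearity at higher SNRs and for fixed Hermite coefficients, and the exact leading term in the L\'evy metric. All three come from one Hermite scale. Near-linearity constrains about $\log(1/\epsilon)/\arcosh(1/a)$ coefficients on that scale, and non-negativity controls the rest. We have not determined the factors $\epsilon^{o(1)}$ in Theorems~\ref{thm:snr} and~\ref{thm:hermite}, including at the threshold $\sigma=1$. Our estimates are also not uniform in the SNRs or in the Hermite index, and it would be interesting to let these vary with $\epsilon$.

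\begin{appendices}
\section{Auxiliary Results}
\label{sec:aux}

The following is a coarse form of the classical asymptotics of the Hermite Christoffel function. We include a proof by exponential tilting.

\begin{lem}\label{lem:christoffel}
Let $K_n$ and $\Psi_n$ be as in \eqref{eq:Kn}, and fix $C_1>0$. As $n\to\infty$ through even integers, $K_n(x)\ge\rme^{-o(n)}\Psi_n(x)$ uniformly on $x^2\le C_1n$.
\end{lem}
\begin{proof}
Let $t_0=t_n(x)$, which is bounded in this range, and let $n_0=cx^2/(2\cosh^2t_0)$. Then $n_0\le n$ and $n_0t_0=nt_0$. Fix $\zeta\in(0,1)$ and put $t=t_0+\zeta$.

Let $\xi$ be a random even integer with $\bbP[\xi=2j]$ proportional to $\rme^{-2jt}h_j(\sqrt c\,x)^2\rme^{-cx^2/2}$. By \eqref{eq:mehler}, the normalizing constant is $(1-\rme^{-4t})^{-1/2}/E_t(x)$. Differentiating its logarithm in $t$ gives
\[
\E\xi=n_0\frac{\cosh^2t_0}{\cosh^2t}+O_\zeta(1),\qquad \mathrm{Var}(\xi)=O_\zeta(n).
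\]
The ratio $\cosh^2t_0/\cosh^2t$ lies between $\rme^{-2\zeta}$ and $1/\cosh^2\zeta<1$. For large $n$, Chebyshev's inequality therefore gives $n_0-3\zeta n\le\xi\le n$ with probability at least $\frac12$. Keeping only these terms of $K_n$, we obtain
\[
K_n(x)\ge\frac{\rme^{t_0(n_0-3\zeta n)}}{2E_t(x)}\ge\frac12\rme^{-C\zeta n}\Psi_n(x),
\]
where the last step uses $E_t(x)\le E_{t_0}(x)\rme^{c\zeta x^2/2}$. The constant $C$ does not depend on $\zeta$, and $\zeta$ was arbitrary.
\end{proof}
\end{appendices}

\end{document}
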